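# Coarse Actions and Naive Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequential-learning model of Dasaratha and He (2020), naive agents whose actions reveal their beliefs fail to learn on every unweighted network where all late agents have two or more neighbors. We ask what the same agents can learn when actions are binary. On an arbitrary weighted network, they learn completely if and only if their suitably weighted degrees diverge and each agent's influence on late movers vanishes. The main step is a stability bound for a correct consensus that is uniform over all networks. We then determine how dense a successful network can be. The critical degree of agent $n$ is of order $(\ln n)^{1/3}$ when agents observe their most recent predecessors, and of order $(\ln n)^{1/2}$ when links can be placed freely. We find both constants. Finally, for every signal precision, we construct an unweighted network on which naive agents make finitely many mistakes in expectation. Rational agents with the same signals and actions do this on no network.

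## 1 Introduction

Think of farmers who choose in turn between two seed varieties, each after hearing from a few others who have already chosen. A neighbor might say how sure she is, or she might only say what she planted. For rational listeners, detailed reports are a safeguard against herding (Lee, 1993). For *naive* listeners, who overlook that their neighbors have influenced one another, detailed reports also let the same evidence be counted many times.

Dasaratha and He (2020) show how damaging this is. With Gaussian signals and actions that reveal beliefs, a naive society fails to learn whenever all but finitely many agents have out-degree at least $1+\epsilon$ (their Proposition 3). They also define a binary-action version of their model, and use it to exhibit another failure: two groups may disagree forever. We ask whether binary actions can instead be a remedy. Can naive agents learn the state because they see less, and if so, on which networks?

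Our first result characterizes those networks. Society learns completely if and only if degrees tend to infinity and the chance that any fixed agent's signal changes a late agent's action tends to zero. Growing neighborhoods, which rule out learning with rich actions, become necessary with binary actions. In particular, no unweighted network supports complete learning under both action sets.

The difficulty is sufficiency. A society might forget its first movers and still keep producing errors, which a badly shaped network could amplify. We prove that no network does so. If the early agents are right and all later agents have degree at least $d$, then each later agent errs with probability exponentially small in $d$, however the links are arranged.

Our second set of results shows how fast degrees may grow. Let $w$ be the weight of one observed action, measured in standard deviations of the private signal. If agent $n$ observes her $\lceil c(\ln n)^{1/3}\rceil$ most recent predecessors, society learns when $c^3<12/w^2$ and fails when $c^3>12/w^2$. If links can be placed freely, the critical degree is $(\sqrt{2\ln n}+1/\sigma)/w$, where $\sigma^2$ is the signal variance. Some network learns with all late degrees at or above this level, and none learns with all late degrees above it by a fixed $\epsilon>0$. For integer degree sequences that exceed this level by at most a constant, we give an exact test for whether some network with those degrees learns.

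Our last result is that naiveté can outperform rationality. We build an unweighted network, depending on $\sigma$, on which the expected total number of mistakes is finite. With the same signals and binary actions, this expectation is infinite for rational agents on every network.

### 1.1 Related Literature

#### 1.1.1 Naive Inference

Eyster and Rabin (2010) introduced the inference rule, and Eyster and Rabin (2014) show that a broad class of rules that imitate several people leads to wrong long-run beliefs with positive probability. The closest paper is Dasaratha and He (2020). Their characterization of learning concerns rich actions and rests on a linear path-counting formula, which is unavailable with binary actions.

For binary actions, Arieli, Babichenko, and Mueller-Frank (2021) show that naive inference fails when agents observe all past actions, even if agents may randomize. Dasaratha and He (2021) compute naive accuracy numerically on random networks of forty agents. We know of no earlier characterization of the networks on which these binary-action agents learn. That limited communication can help boundedly rational agents is a theme of Ellison and Fudenberg (1995), in a different model.

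#### 1.1.2 Efficiency of Social Learning

Rosenberg and Vieille (2019) call learning efficient when the expected number of mistakes is finite, and characterize it for rational agents who see the whole history. For signals whose private beliefs have power-law tails, Brandl, Huang, and Jain (2026) show that no disclosure policy repairs an inefficient rational society. For that same class, Arieli, Babichenko, Müller, Pourbabaee, and Tamuz (2025) show that mildly underestimating others' signals yields efficiency. The idea that a bias can make learning efficient is theirs. Our result concerns Gaussian signals, which lie outside that class, and a bias that causes wrong herds on the complete network.

#### 1.1.3 Methods

We use the reliability inequality of Moore and Shannon (1956). Representing a nonlinear process by nested majority votes is familiar from Etheridge, Freeman, and Penington (2017), and Mossel, Neeman, and Tamuz (2014) study majority dynamics through monotone Boolean functions. Escape from a bad consensus through a small cluster recalls Ellison (1993), and slowly growing degrees act like a cooling schedule (Hajek, 1988). Cover (1969) learns a state from rare events that recur under only one hypothesis. Our constructions also borrow the redundant circuits of von Neumann (1956) and the "guinea pigs" of Sgroi (2002).

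## 2 Model

### 2.1 Binary Actions on a Weighted Network

We use the model in Section 5 of Dasaratha and He (2020), on a general network. The state $\omega\in\{0,1\}$ is uniformly distributed. Agents $n=1,2,\dots$ choose actions $a_n\in\{0,1\}$ in order, each aiming to match the state. Given $\omega$, their private signals $s_n$ are i.i.d. $\mathcal N(2\omega-1,\sigma^2)$.

A deterministic network assigns a weight $M_{n,j}\in[0,1]$ to each pair $j<n$. It is *unweighted* if all weights are 0 or 1. Agent $n$ is naive: she thinks that $j$ simply followed the sign of her own signal, and that this signal has variance $\sigma^2/M_{n,j}$. A weight of zero means that $n$ does not observe $j$.

Put $\mu=1/\sigma$, and let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. Seeing action 1 across a link of weight $q$ adds
$$\kappa_q=\ln\frac{\Phi(\mu\sqrt q)}{\Phi(-\mu\sqrt q)}$$
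to an agent's log-likelihood ratio, and seeing action 0 subtracts the same amount. Her own signal contributes $2s_n/\sigma^2$.

**Notation.** Let $w_{n,j}=\kappa_{M_{n,j}}/(2\mu)$ and $w=\kappa_1/(2\mu)$. The *degree* of agent $n$ is $d_n=\sum_{j<n}w_{n,j}/w$. On an unweighted network, this is the number of agents she observes.

By symmetry, we condition on $\omega=1$ unless we say otherwise. Then $y_n=s_n/\sigma$ is $\mathcal N(\mu,1)$. Write $x_n=2a_n-1$, and call $n$ *right* if $x_n=1$ and *wrong* otherwise. Up to null events,
$$x_n=1\quad\Longleftrightarrow\quad y_n+\sum_{j<n}w_{n,j}x_j>0. \tag{1}$$
We call the sum in (1) the *social term*.

### 2.2 Decisive Signals

The social term lies in $[-wd_n,wd_n]$. A signal with $|y_n|>wd_n$ is therefore *decisive*: it determines the action whatever the neighbors did. At degree $d$, the probabilities of a decisive right signal and a decisive wrong signal are
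$$\alpha(d)=\Phi(\mu-wd),\qquad \beta(d)=\Phi(-\mu-wd).$$
Integrating $\phi(t-\mu)=e^{2\mu t}\phi(t+\mu)$ over $t>wd$ gives
$$\alpha(d)\ge e^{\kappa_1 d}\beta(d). \tag{2}$$
So decisive signals become rarer as degrees grow, but also more reliable.

### 2.3 Learning Outcomes

**Definition 1.** Society *learns completely* if $\mathbb P[n\text{ is wrong}]\to0$. It *learns efficiently* if $\sum_n\mathbb P[n\text{ is wrong}]<\infty$. It *mislearns* on the event that all but finitely many agents are wrong.

## 3 Stability, Influence, and Learning

### 3.1 Polling Interpretation of Actions

Let $\mathrm{Maj}_k(z)$ be the probability that $2k+1$ independent $\pm1$ variables with mean $z$ have a positive sum.

**Lemma 1.** *For every $D>0$ there is a probability distribution $(\pi_k)_{k\ge0}$ such that, for all $z\in[-1,1]$,*
$$\Phi(\mu+Dz)\ \ge\ \Phi(\mu-D)+\big[\Phi(\mu+D)-\Phi(\mu-D)\big]\sum_{k\ge0}\pi_k\,\mathrm{Maj}_k(z).$$

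Take $D=wd_n$, and let $Dz$ be the social term. The left side is the probability that $n$ is right. The right side is that probability for a *pollster*. She follows her signal if it is decisive. Otherwise she discards it, samples a random odd number of neighbors with replacement, and copies their majority. The distribution of the sample size does not depend on what the neighbors did. This yields a bound that holds on every network.

**Proposition 1.** *Consider any weighted network with $d_n\ge d>0$ for all $n>N$. For every $n>N$,*
$$\mathbb P[n\text{ is wrong}\mid 1,\dots,N\text{ are right}]\le\frac1{1+e^{\kappa_1d}}.$$

The bound does not deteriorate with $n$, and it allows a single agent to be observed by arbitrarily many successors. To see why it holds, replace the late agents by pollsters, and fix who has a decisive signal and whom everyone else samples. Agent $n$'s action is then the outcome of nested majority votes. The voters are the first $N$ agents and the decisive agents. They are independent, and by (2) each is very likely right. A monotone voting rule that treats the two alternatives symmetrically is at least as reliable as the least reliable of these voters.

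### 3.2 Which Networks Learn

**Definition 2.** For $i<n$, the *influence* $\mathbb I(i\to n)$ is the probability that $a_n$ changes when $s_i$ is replaced by an independent draw, holding the state and all other signals fixed.

**Proposition 2.** *On any weighted network, society learns completely if and only if*

1. *$d_n\to\infty$, and*
2. *$\lim_{n\to\infty}\mathbb I(i\to n)=0$ for every $i$.*

*If condition 2 holds and $d_n\ge d>0$ for all large $n$, then $\limsup_n\mathbb P[n\text{ is wrong}]\le1/(1+e^{\kappa_1d})$.*

Condition 2 says that late behavior hardly depends on how society began. We may then suppose that it began correctly and apply Proposition 1. Influence here is a probability rather than a path count, and it depends on $\sigma$. The next section turns the characterization into explicit conditions on networks.

## 4 Network Density and Complete Learning

The two conditions pull in opposite directions. High degrees keep agents from leaving a correct consensus, but they also make an early wrong consensus hard to forget.

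### 4.1 Short Links

**Proposition 3.**

*(i) Suppose $M_{n,j}=0$ whenever $n-j>\ell_n$, where $\ell_n=o((\ln n)^{1/3})$. Then $\mathbb I(i\to n)\to0$ for every $i$. Hence society learns completely if and only if $d_n\to\infty$.*

*(ii) Fix $c>0$, and consider the unweighted network where $n$ observes her $\min\{n-1,\lceil c(\ln n)^{1/3}\rceil\}$ most recent predecessors. Society learns completely if $c^3<12/w^2$ and does not if $c^3>12/w^2$.*

To overturn a wrong consensus among $d$ recent movers, one agent must go against a margin of $d$, the next against $d-2$, and so on. Such a run has probability roughly
$$\exp\Big(-\sum_{j\le d/2}w^2(d-2j)^2/2\Big)\approx e^{-w^2d^3/12}.$$
The threshold is the point at which these probabilities become summable over time.

**Example 1.** Let each agent observe her $d\ge2$ most recent predecessors, or all of them if there are fewer. With binary actions, Propositions 2 and 3 bound the long-run error by $1/(1+e^{\kappa_1d})$. With rich actions, path counts grow geometrically at the rate $\zeta\in(1,2)$ that solves $\sum_{j=1}^d\zeta^{-j}=1$. Proposition 4 of Dasaratha and He (2020) then gives a limiting probability $\Phi\big(-\mu\sqrt{(\zeta+1)/(\zeta-1)}\big)$ of favoring the wrong state, which increases in $d$. For $\sigma=1$ and $d=5$, the long-run error is about 4% with rich actions and at most 0.024% with binary actions.

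### 4.2 Arbitrary Links

Longer links allow society to combine dissenters who moved at very different times. Much higher degrees then become compatible with learning.

**Proposition 4.**

*(i) On any weighted network, society mislearns with positive probability if and only if $\sum_n\alpha(d_n)<\infty$.*

*(ii) Let $0\le d_n<n$ be integers with $wd_n\le\sqrt{2\ln n}+C$ for some constant $C$. Society learns completely on some unweighted network with these degrees if and only if*
$$d_n\to\infty\qquad\text{and}\qquad\sum_n\alpha(d_n)=\infty.$$

Part (i) is elementary. Part (ii) says that an infinite supply of decisive right signals is enough, no matter how sparse it is, even though the network is fixed before anyone knows who will receive them.

The construction relies on the fact that a naive agent with evenly divided neighbors follows her own signal. Many agents who watch the same even split therefore produce independent evidence, and their majority is very likely right. Such a *jury* is almost always right provided that at least half of the agents it watches are right. We assign a jury to every subset of the appropriate size in an early pool of agents, and combine the verdicts through a tree of further juries. One subset with enough dissenters then carries the whole tree.

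## 5 Efficient Learning

Near the critical degree, we can say exactly when mistakes can be made summable.

**Proposition 5.** *Fix $c\in\mathbb R$, and consider the unweighted networks with*
$$d_n=\Big\lceil\frac{\sqrt{2\ln n}+c}{w}\Big\rceil\quad\text{for all large }n.$$

*(i) Society learns completely on some such network if and only if $c\le1/\sigma$.*

*(ii) Society learns efficiently on some such network if and only if $-1/\sigma<c<1/\sigma$.*

In the interval in (ii), decisive right signals arrive infinitely often and decisive wrong signals only finitely often. The new difficulty is that the jurors' mistakes also count. There must be enough juries to find dissenters from a wrong consensus, but few enough that they almost never find dissenters from a correct one. Inequality (2) leaves room for both.

**Remark 1.** If agents are correctly specified Bayesians, with the same signals and binary actions, then society learns efficiently on no unweighted network. This benchmark is the Gaussian counterpart of results in Rosenberg and Vieille (2019) and Brandl, Huang, and Jain (2026). We verify it in the Appendix only for comparison. A rational agent who is rarely wrong knows this, and so almost never acts on her signal. A naive agent's confidence in her neighbors is capped by her degree, however accurate they have become.

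## 6 Conclusion

The failure of naive agents to learn from many neighbors depends on their seeing one another's confidence. With binary actions, high degrees make a correct consensus stable on every network, so what remains is for society to forget how it began.

Our results are asymptotic and assume symmetric Gaussian signals. The networks in Propositions 4 and 5 are engineered, while those in Proposition 3 are not. We have not settled the case $c^3=12/w^2$ in Proposition 3. Nor have we classified the irregular degree sequences that satisfy $\sum_n\alpha(d_n)=\infty$ but violate the growth bound in Proposition 4(ii).

# Appendix

## A Proofs

For $t\ge0$ we use $\phi(t+1)\le\Phi(-t)\le e^{-t^2/2}$. We also use $\Phi(-t)\sim\phi(t)/t$ as $t\to\infty$, and $(\ln\Phi)'(t)\le1+|t|$ for all real $t$. Implied constants may depend on $\sigma$ and on the fixed parameters of the statement.

### A.1 Proof of Lemma 1

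Let $Y\sim\mathcal N(\mu,1)$, and let $V$ have the law of $Y/D$ given $|Y|\le D$. Then
$$\Phi(\mu+Dz)=\mathbb P[Y>-Dz]=\mathbb P[Y>D]+\mathbb P[|Y|\le D]\,\mathbb P[V>-z].$$
The density of $V$ on $[-1,1]$ is proportional to $e^{\mu Dv}e^{-D^2v^2/2}$. The first factor is increasing, so $V$ stochastically dominates a variable $V_0$ whose density on $[-1,1]$ is proportional to
$$e^{-D^2v^2/2}=e^{-D^2/2}\sum_{k\ge0}\frac{(D^2/2)^k}{k!}(1-v^2)^k.$$
The median of $2k+1$ independent uniform variables on $[-1,1]$ has density proportional to $(1-v^2)^k$. All coefficients above are positive, so $V_0$ is a mixture of these medians, with weights $\pi_k$ that depend only on $D$.

A median exceeds $-z$ exactly when most of the uniform variables do, and each does so with probability $(1+z)/2$. Hence $\mathbb P[V_0>-z]=\sum_k\pi_k\mathrm{Maj}_k(z)$. ∎

### A.2 Proof of Proposition 1

We first recall a consequence of the Moore–Shannon inequality.

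**Lemma 2.** *Let $f:\{-1,1\}^r\to\{-1,1\}$ be nondecreasing and odd. If its inputs are independent and each equals $-1$ with probability at most $p\le1/2$, then $\mathbb P[f=-1]\le p$.*

*Proof.* By monotonicity, we may take each probability to be exactly $p$. Let $g(p)=\mathbb P[f=-1]$. By Russo's formula, $g'(p)$ is the expected number of pivotal inputs. The Efron–Stein inequality then gives $g(1-g)\le p(1-p)g'$. So $\ln\frac{g}{1-g}-\ln\frac p{1-p}$ is nondecreasing on $(0,1)$. It vanishes at $p=1/2$ because $f$ is odd. ∎

Let $(x_n^+)$ be the process with $x_1^+=\dots=x_N^+=1$ that follows (1) afterward. It has the conditional law in the proposition.

Define a second process with $x_1'=\dots=x_N'=1$, in which each $n>N$ independently does the following.

- With probability $\alpha(d_n)$, she is *forced* to play $1$.
- With probability $\beta(d_n)$, she is forced to play $-1$.
- Otherwise she draws $k$ from the distribution in Lemma 1 with $D=wd_n$. She samples $2k+1$ predecessors independently, choosing $j$ with probability $w_{n,j}/(wd_n)$, and copies their majority.

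By Lemma 1, after any given history the next agent is at least as likely to be right in the first process as in the second. In the first process this probability is nondecreasing in the history. So we can couple the processes inductively to have $x_n^+\ge x_n'$ for all $n$.

In the second process, condition on the set of forced agents and on all samples. Then $x_n'$ is a composition of majorities of odd size, applied to the actions of the first $N$ agents and the forced agents up to $n$. This function is nondecreasing and odd. Its inputs are conditionally independent. The first $N$ are never wrong, and by (2) a forced agent $i$ is wrong with probability
$$\frac{\beta(d_i)}{\alpha(d_i)+\beta(d_i)}\le\frac1{1+e^{\kappa_1d}}.$$
Lemma 2 completes the proof. ∎

### A.3 Proof of Proposition 2

Both conditions are necessary, because $\mathbb P[n\text{ is wrong}]\ge\beta(d_n)$ and $\mathbb I(i\to n)\le2\,\mathbb P[n\text{ is wrong}]$.

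Now assume condition 2, and suppose $d_n\ge d>0$ for all $n>N$. Define $x_n^+$ as in A.2, using the original signals. Redraw the first $N$ signals one at a time. The $i$th replacement changes $n$'s action with probability $\mathbb I(i\to n)$. So her final action differs from $x_n$ with probability at most $\sum_{i\le N}\mathbb I(i\to n)$.

The event that all $N$ new signals are decisive and right has some probability $p_N>0$, and it is independent of the original signals. On this event, $n$'s final action is $x_n^+$. Therefore
$$p_N\,\mathbb P[x_n\ne x_n^+]\le\sum_{i\le N}\mathbb I(i\to n)\longrightarrow0.$$
Proposition 1 gives $\limsup_n\mathbb P[n\text{ is wrong}]\le1/(1+e^{\kappa_1d})$. Under condition 1, $d$ can be taken arbitrarily large. ∎

### A.4 Proof of Proposition 3

*Vanishing influence.* In case (ii), put $\ell_n=d_n$. For large $k$, let $L$ be the least positive integer with $L\ge\ell_n$ for all $n\le2^{k+2}$. Choose $\lfloor2^k/L\rfloor$ disjoint blocks of $L$ consecutive agents in $(2^k,2^{k+1}]$. No agent after a block has a link to an agent before it. For $n\le2^{k+2}$ this follows from $\ell_n\le L$, and for larger $n$ it follows from $\ell_n<n/2$.

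Call a block a *reset* if its signals make all its members right, whatever the earlier actions. Distinct blocks are resets independently. If a reset lies strictly between $i$ and $n$, then redrawing $s_i$ cannot change $a_n$. By the second Borel–Cantelli lemma, all influences therefore vanish if the reset probabilities have an infinite sum.

In case (i), a block is a reset if all its signals $y$ exceed $wL$. This has probability at least $\phi(wL+1)^L=2^{-o(k)}$, so the sum diverges.

In case (ii), number a block's members $j=0,\dots,L-1$. If the members before $j$ are right, her social term is at least $-w(L-2j)_+$. So the block is a reset with probability at least
$$\prod_{j<L}\phi\big(w(L-2j)_++1\big)=\exp\Big(-\frac{w^2L^3}{12}-O(L^2)\Big)=2^{-(w^2c^3/12+o(1))k}.$$
The sum diverges when $c^3<12/w^2$. Proposition 2 now gives (i) and the first half of (ii).

*Failure when $c^3>12/w^2$.* Choose $\gamma\in(0,1/2)$ with
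$$\rho:=\frac{w^2c^3}{12}\big(1-(1-2\gamma)^3\big)>1.$$
For large $n$, let $I_n$ consist of the $\lceil(\ln n)^2\rceil$ agents just before $n$. Their degrees belong to $\{d_n-1,d_n\}$. Put $J=\lceil\gamma d_n\rceil$, and define two events.

- $B_n$: every run of $d_n$ consecutive agents in $I_n$ contains some $i$ with $y_i>w(1-2\gamma)d_i$.
- $C_n$: there are distinct $i_0,\dots,i_{J-1}\in I_n$ with $y_{i_j}>w(d_n-1-2j)$ for every $j$.

For large $n$, a given run contains such an agent with probability at most $1/2$. Considering disjoint runs gives $\mathbb P[B_n]\le n^{-2}$. A union bound gives
$$\mathbb P[C_n]\le|I_n|^J\prod_{j<J}\exp\Big(-\tfrac12\big(w(d_n-1-2j)-\mu\big)^2\Big)=n^{-\rho+o(1)}.$$
Choose a large $N$ with $\sum_{n>N}\mathbb P[B_n\cup C_n]<1$. Conditioning on $y_i<-wd_i$ for all $i\le N$ keeps the signals independent and lowers them stochastically. It thus cannot raise the probability of the increasing event $B_n\cup C_n$. Hence there is an event $G$ of positive probability on which the first $N$ agents are wrong and no $B_n$ or $C_n$ with $n>N$ occurs.

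Let $R_n$ count the right neighbors of $n$. We claim that on $G$, $R_n<\gamma d_n$ for all $n>N$. Suppose $n$ is the first exception. An agent $i\in I_n$ can then be right only if $y_i>w(1-2\gamma)d_i$. Since $B_n$ fails, some $d_n$ consecutive agents in $I_n$ are wrong. The next agent $i^*\le n$ has $R_{i^*}=0$.

From $i^*$ on we have $R_{i+1}\le R_i+\mathbf 1\{i\text{ is right}\}$, and $R_n\ge J$. So for each $j<J$, some right agent $i_j\in[i^*,n)$ has $R_{i_j}=j$. Her signal exceeds $w(d_{i_j}-2j)\ge w(d_n-1-2j)$. Thus $C_n$ occurs, a contradiction.

The claim gives $\mathbb P[n\text{ is wrong}]\ge\mathbb P[G]-\Phi(\mu-w(1-2\gamma)d_n)$, and the right side tends to $\mathbb P[G]>0$. ∎

### A.5 Juries and Tournaments

Fix an integer $d$ and put $h=\lceil d/2\rceil$. A *$d$-jury* has an *input*, which is a set $T$ of $2h$ earlier agents, and two layers of members.

- The first layer has $d$ agents. If $d$ is even, each observes all of $T$. If $d$ is odd, each omits one member of $T$, and no two omit the same member.
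- The second layer, called the *output*, has $h$ agents. Each observes the whole first layer.

A *$d$-tournament* with $L$ leaves places a separate jury at each node of a balanced binary tree with $L$ leaves. The leaf inputs are prescribed sets of agents who move before the tournament, and these sets may overlap. The input of any other jury is the union of its two children's outputs. Children move before parents.

Every member has degree $d$. There are at most $4dL$ members, and a path from a leaf to the root contains at most $H=1+\lceil\log_2L\rceil$ juries.

**Lemma 3.** *There is $\eta>0$ such that the following holds for all large $d$. Condition on the signals of all agents who precede a $d$-tournament, and suppose at least half of some leaf's input is right. With probability at least $1-He^{-\eta d}$, every jury on the path from that leaf to the root has an entirely right output.*

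*Proof.* Consider one jury, given an input that is at least half right. By monotonicity, assume that exactly half is right. The first-layer actions are conditionally independent.

If $d$ is even, each first-layer agent is right with probability $\Phi(\mu)>1/2$. If $d$ is odd, at least $h-1$ of them have social term $w$, and the others have social term $-w$. The expected number who are right is then at least $(h-1)[\Phi(\mu+w)+\Phi(\mu-w)]$, and the bracket exceeds 1.

In both cases this expectation is at least $(1/2+2\delta)d$, for a fixed $\delta>0$ and all large $d$. By Hoeffding's inequality, at least $(1/2+\delta)d$ first-layer agents are right, except with probability $e^{-2\delta^2d}$. Each output agent then has social term at least $2\delta wd$. So the output is entirely right except with probability
$$e^{-2\delta^2d}+he^{-2\delta^2w^2d^2}\le e^{-\eta d},$$
where $\eta=\delta^2$ and $d$ is large.

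An entirely right output makes at least half of the parent's input right, and each jury's signals are independent of its input. A union bound along the path finishes the proof. ∎

### A.6 Proof of Proposition 4

*Part (i).* The probability that everyone is wrong is $\prod_n(1-\alpha(d_n))$, which is positive if the series converges. If the series diverges, then almost surely infinitely many agents receive decisive right signals.

*Part (ii).* Necessity follows from part (i) and Proposition 2. For sufficiency we build a network.

*Construction.* Let $E_k=\{2^k+1,\dots,2^{k+1}\}$ and $\Delta_k=\max\{d_n:n\le2^{k+2}\}=O(\sqrt k)$. Let $d=d(k)$ be a most frequent degree in $E_k$, and put $m=\lceil\sqrt d\,\rceil$ and $h=\lceil d/2\rceil$. Both $d$ and $m$ tend to infinity with $k$, and $m<k$ for large $k$.

We recursively divide agents into *officials* and *citizens*, keeping at least half of each $E_k$ as citizens. Fix a large $k_0$. All agents before $E_{k_0}$ are citizens. For $k\ge k_0$, the officials of $E_k$ form $\Delta_k$ disjoint $d$-tournaments. Each has one leaf for every $2h$-element set of citizens of $E_m$. Such sets exist because $2^{m-1}\ge2h$.

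Here $L\le2^{2hm}$, so $H=O(d^{3/2})$ and only $\exp(O(k^{3/4}))$ officials are needed. At least $2^k/(\Delta_k+1)$ members of $E_k$ have degree $d$. We can thus fill all positions, in order, with such agents and leave at least half of $E_k$ as citizens. Choose one agent from each root output, and call these $\Delta_k$ agents the *leaders* of $E_k$.

A citizen $n\in E_{k+1}$, with $k\ge k_0$, observes the first $r_n=\lfloor\sqrt{d_n}\rfloor$ agents of the whole sequence and $d_n-r_n$ leaders of $E_k$. The finitely many remaining agents get arbitrary neighborhoods of the required sizes.

*Step 1: with probability tending to one, $E_m$ has at least $m^2$ right citizens.* Fix a positive integer $J$ with $2wJ\ge C$. Almost surely infinitely many agents are right, and $r_n\to\infty$. So with probability tending to one as $m\to\infty$, every citizen $n\in E_m$ observes at least $J$ right agents. Her social term is then at least $-wd_n+2wJ\ge-\sqrt{2\ln n}$, so she is right if $y_n>\sqrt{2\ln n}$.

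These signal events are independent. For large $n$ their probabilities satisfy
$$\Phi(\mu-\sqrt{2\ln n})\ge n^{-1}e^{\mu\sqrt{\ln n}}.$$
The number that occur among citizens of $E_m$ therefore has mean at least $\frac14e^{\mu\sqrt{m\ln2}}$, and its variance is at most its mean. Chebyshev's inequality proves the claim.

*Step 2: leaders learn.* Since $m^2\ge h$, on the event in Step 1 every tournament in $E_k$ has a leaf whose input is at least half right. Since $He^{-\eta d}\to0$, Lemma 3 shows that the error probabilities of the leaders of $E_k$ tend to zero uniformly.

*Step 3: citizens learn.* An agent with fewer than a quarter of her neighbors wrong has social term at least $wd_n/2$. By Markov's inequality,
$$\mathbb P[n\text{ is wrong}]\le\frac4{d_n}\sum_{j:M_{n,j}=1}\mathbb P[j\text{ is wrong}]+\Phi(-wd_n/2). \tag{3}$$
For citizens the right side tends to zero, by Step 2 and $r_n/d_n\to0$.

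*Step 4: officials learn.* By Step 3 and Markov's inequality, any given leaf input is at least half right with probability tending to one, uniformly over leaves. For each jury, apply Lemma 3 to one leaf in its subtree. This shows that the error probabilities of all output agents tend to zero uniformly. First-layer agents observe only output agents or citizens of $E_m$, so (3) covers them as well. ∎

### A.7 Proof of Proposition 5

For large $d$, let *generation $d$* be the set of agents with degree $d$. These agents are consecutive, and there are $Q_d\sim\exp((wd-c)^2/2)$ of them. Hence
$$Q_d\,\alpha(d)\asymp d^{-1}e^{(\mu-c)wd},\qquad Q_d\,\beta(d)\asymp d^{-1}e^{-(\mu+c)wd}. \tag{4}$$
The first expression has an infinite sum exactly when $c\le\mu$. Part (i) follows from Proposition 4.

*Necessity in (ii).* If $c\le-\mu$, the expected number of mistakes is at least $\sum_dQ_d\beta(d)=\infty$. If $c\ge\mu$, the sum of $\alpha(d_n)$ through generation $d$ is $O(\ln d)$. All agents through that generation are then wrong with probability at least $d^{-O(1)}$. The expected number of mistakes is at least $Q_dd^{-O(1)}$, which is unbounded.

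From now on, suppose $|c|<\mu$.

*Construction.* Each large generation $d$ consists of officials followed by citizens. Its citizens are split into $(d+1)^5$ *districts* whose sizes differ by at most one. Fix a large $d_0$. Before generation $d_0$ there are no officials, and neighborhoods are arbitrary.

For $d\ge d_0$, put $m=m(d)=\lfloor d^{1/5}\rfloor$ and $h=\lceil d/2\rceil$. Since $(m+1)^5>d$, we can choose distinct districts $G_1,\dots,G_h$ of generation $m$. Also choose a set $B$ of $h$ citizens of generation $d-1$. Every tournament in generation $d$ is a $d$-tournament with one leaf for each input
$$B\cup\{i_1,\dots,i_h\},\qquad(i_1,\dots,i_h)\in G_1\times\dots\times G_h.$$
Thus $L\le Q_m^h=\exp(O(d^{7/5}))$ and $H=O(d^{7/5})$.

Each district of generation $d$ has its own $d$ leaders, and its citizens observe exactly these leaders. Each leader has her own $d$ tournaments, and she observes one agent from the root output of each. The officials are the tournament members, followed by the leaders. There are $\exp(O(d^{7/5}))\le Q_d/2$ of them, and every agent has the required degree.

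All estimates below are for sufficiently large $d$. The earlier generations contain only finitely many agents.

*Step 1: dissenters are available.* Let $S_d$ be the event that every district of generation $m(d)$ contains a citizen with a decisive right signal. Each such district has at least $Q_m/(4(m+1)^5)$ members. By (4) and $c<\mu$, there is $\epsilon>0$ with
$$\mathbb P[S_d^c]\le(m+1)^5\exp\Big(-\frac{Q_m\alpha(m)}{4(m+1)^5}\Big)\le\exp\big(-e^{\epsilon d^{1/5}}\big).$$
Applying this at both $d$ and $m(d)$ gives
$$\mathbb P[S_d^c]\le e^{-d^3},\qquad\mathbb P[S_{m(d)}^c]\le e^{-d^3}. \tag{5}$$

*Step 2: leaders and citizens.* Condition on any realization of the signals before generation $d$ for which $S_d$ holds. Every tournament in generation $d$ then has a leaf whose input is at least half right. Different tournaments are conditionally independent. By Lemma 3, an agent in a root output is wrong with probability at most $He^{-\eta d}\le e^{-\eta d/2}$.

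A leader can be wrong only if at least $d/4$ of her neighbors are wrong or her signal $y$ is at most $-wd/2$. So leaders are conditionally independent, and each is wrong with probability at most
$$2^de^{-\eta d^2/8}+e^{-w^2d^2/8}\le e^{-\eta'd^2}$$
for a fixed $\eta'>0$.

If $K$ of a citizen's leaders are wrong, she errs with probability $\Phi(-\mu-wd+2wK)$. By the bound on $(\ln\Phi)'$, this is at most $\beta(d)e^{AdK}$ for a constant $A$. Averaging over $K$, her conditional error probability is at most
$$\beta(d)\big(1+e^{Ad-\eta'd^2}\big)^d\le2\beta(d). \tag{6}$$
Citizens in different districts are also conditionally independent, because they share no leaders or tournaments.

We now remove the conditioning using (5). Each citizen errs with probability at most $3\beta(d)$, and each leader with probability at most $e^{-\eta'd^2}+e^{-d^3}$. There are $d(d+1)^5$ leaders, and $\sum_dQ_d\beta(d)<\infty$ because $c>-\mu$. So the expected total number of mistakes by citizens and leaders is finite.

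*Step 3: first-layer members of leaves.* Fix such an agent in generation $d$, whose jury has input $B\cup\{i_1,\dots,i_h\}$. Let $U$ count the right agents among $i_1,\dots,i_h$. Suppose $B$ is entirely right and $U=u$. Her social term is then at least $w(2u-1)$, so she errs with probability at most $e^{-w^2u^2/2}$. This bound is trivial when $u=0$.

The agents $i_1,\dots,i_h$ belong to different districts of generation $m$. Conditional independence and (6), applied to that generation, give
$$\mathbb P[S_m\cap\{U=u\}]\le\binom hu\big(2\beta(m)\big)^{h-u}.$$
By Step 2, $B$ contains a wrong agent with probability at most $3h\beta(d-1)$. So our agent's error probability is at most
$$3h\beta(d-1)+e^{-d^3}+\sum_{u=0}^h\binom hu\big(2\beta(m)\big)^{h-u}e^{-w^2u^2/2}. \tag{7}$$
Maximizing over real $u$ shows that
$$\beta(m)^{-u}e^{-w^2u^2/2}\le\exp\Big(\frac{(\ln\beta(m))^2}{2w^2}\Big)=\exp\big(O(d^{4/5})\big).$$
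The sum in (7) is therefore at most $(4\beta(m))^h\exp(O(d^{4/5}))$.

A tournament has at most $dQ_m^h$ agents of this kind. Their expected number of mistakes is at most
$$e^{O(d^{7/5})}\big(3h\beta(d-1)+e^{-d^3}\big)+d\,\big(4Q_m\beta(m)\big)^he^{O(d^{4/5})}\le e^{-d}.$$
The last inequality uses $\ln\beta(d-1)\sim-w^2d^2/2$, $h\ge d/2$, and $Q_m\beta(m)\to0$.

*Step 4: all tournament members.* Call a wrong member a *source* if she is in the first layer of a leaf, or if all her neighbors are right. By Step 3, the expected number of sources in one tournament is at most $e^{-d}+4dL\beta(d)\le2e^{-d}$.

Any other wrong member has a wrong neighbor inside the tournament. Following such links leads to a source in her own jury or in a jury below it. Each source has at most $2dH$ members in or above her jury. So the expected number of mistakes in a tournament is at most $4dHe^{-d}$.

Generation $d$ has $d^2(d+1)^5$ tournaments, and $H=O(d^{7/5})$. Their expected mistakes are thus summable over $d$. Together with Step 2, this proves efficient learning. ∎

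### A.8 Proof of Remark 1

In this proof we do not condition on the state. Let $2\mu t_n$ be the true log-likelihood ratio of the actions that $n$ observes. She plays 1 when $y_n+t_n>0$.

Given those actions, the less likely state has probability at least $\frac12e^{-2\mu|t_n|}$. In that state she errs with probability $\Phi(|t_n|-\mu)\ge\Phi(-\mu)$. Efficient learning would therefore imply $\sum_n\mathbb E[e^{-2\mu|t_n|}]<\infty$, and hence the same bound conditional on $\omega=1$.

Given the full history, $a_n$ is Bernoulli with parameter $p=\Phi(t_n+\mu)$ in state 1 and $q=\Phi(t_n-\mu)$ in state 0. The relative entropy of the first law with respect to the second is at most
$$\frac{(p-q)^2}{q(1-q)}\le\frac{2\,\Phi(\mu-|t_n|)^2}{\Phi(-\mu-|t_n|)}\le Ae^{-2\mu|t_n|}$$
for a constant $A$. By the chain rule, the law of the entire action sequence in state 1 has finite relative entropy with respect to its law in state 0. But efficient learning makes these laws mutually singular, since actions eventually equal the state almost surely. This is a contradiction. ∎
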